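\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem*{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interaction and precision in distributed inner product estimation\\ with state-preparation oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who share only a classical channel want to estimate the overlap $\Tr(\rho\sigma)$ of their $d$-dimensional states to additive error $\eps$. Anshu, Landau and Liu showed that this takes $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$ copies, however the parties communicate. We determine how far the cost drops when each party can query a unitary that prepares a purification of its state, along with the inverse and the controlled versions. For all $d\ge2$ and $\eps\le1/128$, with shared randomness, we find the worst-case query complexity up to constant factors in each of three communication models. With simultaneous messages it is $\Theta(\sqrt d/\eps)$, so for $\eps\ge d^{-1/2}$ the unitaries are no more useful than copies. With one-way communication it is $\Theta(d^{1/3}\eps^{-2/3}+\min\{\eps^{-2},\sqrt d/\eps\})$. With arbitrary interaction it is $\Theta(d^{1/3}\eps^{-2/3}+\min\{\eps^{-2},(d/\eps)^{2/3}\}+1/\eps)$, and two messages suffice. The three models, which are equivalent for copies, are therefore polynomially separated. For $d^{-1/2}\le\eps\le d^{-1/4}$, no protocol beats the shot-noise cost $1/\eps^2$, although each party can run amplitude estimation. We also obtain the tight dependence on a promised bound on the ranks of the states.
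\end{abstract}

\section{Introduction}

Alice owns a circuit that prepares a state $\rho$ on $\C^d$, and Bob owns one that prepares a state $\sigma$. Each can run their own circuit as a black box, forwards or backwards, inside a larger quantum computation. They can exchange classical messages only. We ask how many runs they need in order to estimate $f=\Tr(\rho\sigma)$ to additive error $\eps$.

Estimating $f$ is the core of cross-platform verification~\cite{Elben}. If the circuits are used only to produce copies, the answer is the theorem of Anshu, Landau and Liu~\cite{ALL}: the cost is $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$. It is the same whether the parties send simultaneous messages to a referee (SMP), Alice sends one message to Bob, or they interact freely. Later work showed how a limited quantum channel lowers the cost~\cite{AS,GHYZ}.

Here the channel stays classical and the local access is strengthened. With a preparation circuit and its inverse, a party can use Grover search, which might improve the dependence on $d$. It can also use amplitude estimation, which might improve the dependence on $\eps$. If a quantum channel were available too, amplitude estimation on the SWAP test would solve the problem with $O(1/\eps)$ queries in every dimension. We determine how much of this survives over a classical channel.

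Write $Q^{\parallel}$, $Q^{\to}$ and $Q^{\leftrightarrow}$ for the query complexities of SMP, one-way and interactive protocols. The parties share randomness, and they are promised that both states have rank at most $r$. Taking $r=d$ removes the promise. Definition~\ref{def:model} gives the details.

\begin{maintheorem}[Main result]
Suppose each party can query a unitary that prepares a purification of its state, its inverse, and their controlled versions. For all $d\ge2$, $1\le r\le d$ and $0<\eps\le1/128$,
\begin{align*}
Q^{\parallel}&=\Theta\left(\frac{\sqrt d}{\eps}\right),\\
Q^{\to}&=\Theta\left(\frac{d^{1/3}}{\eps^{2/3}}+\min\left\{\frac1{\eps^2},\ \frac{\sqrt d}{\eps}\right\}\right),\\
Q^{\leftrightarrow}&=\Theta\left(\frac{d^{1/3}}{\eps^{2/3}}+\min\left\{\frac1{\eps^2},\ \frac{d^{2/3}}{\eps^{2/3}},\ \frac{d^{3/4}r^{1/4}}{\eps^{1/2}}\right\}+\frac1\eps\right),
\end{align*}
with universal implied constants. The lower bound on $Q^{\leftrightarrow}$ allows any finite number of rounds, with quantum memory kept between rounds. The upper bound uses at most two messages.
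\end{maintheorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|ccc}
Precision & Copies~\cite{ALL} & $Q^{\parallel}$ & $Q^{\to}$ & $Q^{\leftrightarrow}$\\ \hline
$d^{-1/4}\le\eps$ & $\sqrt d/\eps$ & $\sqrt d/\eps$ & $d^{1/3}\eps^{-2/3}$ & $d^{1/3}\eps^{-2/3}$\\
$d^{-1/2}\le\eps\le d^{-1/4}$ & $\sqrt d/\eps$ & $\sqrt d/\eps$ & $1/\eps^2$ & $1/\eps^2$\\
$d^{-2}\le\eps\le d^{-1/2}$ & $1/\eps^2$ & $\sqrt d/\eps$ & $\sqrt d/\eps$ & $(d/\eps)^{2/3}$\\
$\eps\le d^{-2}$ & $1/\eps^2$ & $\sqrt d/\eps$ & $\sqrt d/\eps$ & $1/\eps$
\end{tabular}
\caption{Optimal costs, up to constant factors, for states of unrestricted rank and $\eps\le1/128$.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} lists the regimes. The theorem can be read in several ways.

\begin{itemize}
\item It limits how far the protocol of~\cite{ALL} can be improved. That protocol measures one copy at a time and sends simultaneous messages. For $\eps\ge d^{-1/2}$ it remains optimal among SMP protocols, even against parties who use their circuits coherently. Any gain requires one party's quantum operations to depend on the other's results.

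\item It separates the communication models. One message saves a factor of $d^{1/4}$ over SMP at $\eps=d^{-1/4}$. A reply saves a factor of $\sqrt d$ over one message when $\eps\le d^{-2}$. Further rounds save only a constant factor. Anshu, Landau and Liu asked whether the equivalence they found is due to the structure of the inner product. Our result shows that it also depends on how the states are accessed.

\item It locates the Heisenberg limit for this task. Interactive protocols match the cost $O(1/\eps)$ of a quantum channel exactly when $\eps=O(d^{-3/2}r^{-1/2})$. In the range $d^{-1/2}\le\eps\le d^{-1/4}$ they are held to the shot-noise cost $1/\eps^2$, even for pure states.

\item It goes beyond what simulation by copies can give. Such simulations replace $q$ queries by about $q^2$ copies~\cite{ARU,TWZ}. From~\cite{ALL} they can therefore yield at most $\Omega(d^{1/4}\eps^{-1/2}+1/\eps)$, and they cannot separate the models. Indistinguishability of oracles under classical communication has been studied for cryptographic purposes~\cite{GZ,AGL}, where the aim is security against polynomially many queries. The closest tight bound that we know is that of Zheng et al.~\cite{ZWY} for the overlap of two unknown channels. No inverses are supplied there, and the complexity is again $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$.
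\end{itemize}

\section{Overview}

We use the purified query model~\cite{GL} in each laboratory.

\begin{definition}[Inner product estimation with oracles]\label{def:model}
Alice has an unknown unitary $U_A$ on $\C^d\otimes\C^d$ such that the reduced state of $U_A\ket0$ on the first factor is $\rho$. Bob has $U_B$ and $\sigma$ likewise. Both states have rank at most $r$. A query is one application, possibly controlled, of a party's own unitary or its inverse. The parties share randomness but no entanglement. For every such pair of unitaries, they must output a number within $\eps$ of $f=\Tr(\rho\sigma)$ with probability at least $2/3$. The cost is the worst-case total number of queries.
\end{definition}

A protocol has finitely many rounds and finite message alphabets. There is no other limit on communication, local memory or local computation. We describe our algorithms with real-valued messages, which can be rounded as finely as desired at no cost in queries. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ and $\ip\cdot\cdot$ are the Hilbert--Schmidt norm and inner product. Euclidean length is written $|\cdot|$.

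\subsection{Three algorithms}

\begin{theorem}\label{thm:upper}
The problem of Definition~\ref{def:model} can be solved
\begin{enumerate}
\item by an SMP protocol with $O(\sqrt d/\eps)$ queries;
\item by a one-way protocol with $O(d^{1/3}\eps^{-2/3}+\eps^{-2})$ queries;
\item by a two-message protocol with $O(\min\{(d/\eps)^{2/3},d^{3/4}r^{1/4}\eps^{-1/2}\}+1/\eps)$ queries.
\end{enumerate}
\end{theorem}

In the first algorithm, each party reads out the projection of its density matrix onto a shared random subspace of matrices. Random projection is a classical tool for inner products~\cite{KNR}. The readout is Jordan's gradient algorithm~\cite{Jordan}, which was applied to expectation values and tomography in~\cite{Huggins,vACGN}. We run it on a Gaussian wave packet, which makes the noise Gaussian and avoids logarithmic factors.

In the second algorithm, Alice sends classical shadows~\cite{HKP} of her state. Bob uses amplitude estimation to find the weight that his state gives them. This adapts the collision algorithm of~\cite{BHT}, which Kretschmer~\cite{Kretschmer} used with state-preparation oracles for a different task.

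In the third algorithm, the parties exchange rough estimates $\rho_0,\sigma_0$ and use
\begin{equation}\label{eq:correction}
f=\Tr(\rho_0\sigma)+\Tr(\rho\sigma_0)-\Tr(\rho_0\sigma_0)+\ip{\rho-\rho_0}{\sigma-\sigma_0}.
\end{equation}
The first two terms can then be estimated locally. The last term involves only the residuals, and the first algorithm is cheaper on these. Related corrections appear in classical distributed estimation~\cite{GMRSW} and in purity estimation~\cite{LW}.

\subsection{Lower bounds from correlated rotations}

The lower bounds are the main contribution. Apart from the standard $\Omega(1/\eps)$, they all come from one testing problem.

Fix real orthonormal vectors $e_0,\dots,e_D$ in a query register, and identify $g\in\R^D$ with $\sum_{i\ge1} g_ie_i$. Put
\[
X(g)=ge_0^T-e_0g^T .
\]
This operator is antisymmetric and has norm $|g|$. The unitary $e^{\lambda X(g)}$ rotates $e_0$ towards $g$ by the angle $\lambda|g|$.

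\begin{definition}[Correlation testing]\label{def:test}
Let $g,h\in\R^D$ be jointly Gaussian standard vectors with $\E\,gh^T=\eta I$. Alice's oracle is $e^{\lambda X(g)}$ and Bob's is $e^{\lambda'X(h)}$, where $\lambda,\lambda'>0$ are known. For a given protocol, $P_\eta$ denotes the law of the transcript, including the shared randomness and any answer announced by a party.
\end{definition}

\begin{theorem}\label{thm:test}
Consider a protocol with $q$ queries, and let $0\le\eta\le1/2$. Put $\kappa=q\lambda$ and $N=4\kappa\sqrt D+16\kappa^2$. Then the total variation distance satisfies
\[
\TV(P_\eta,P_0)\le\eta\cdot
\begin{cases}
20\kappa&\text{for SMP protocols, if }\lambda'=\lambda,\\
2\sqrt N&\text{for one-way protocols from Alice to Bob, for any }\lambda',\\
\min\{3,8\kappa\}\sqrt N&\text{for interactive protocols, if }\lambda'=\lambda.
\end{cases}
\]
\end{theorem}

The proof first conditions on the common part of $g$ and $h$, which makes the oracles independent. It then remains to bound the inner product of the two posterior means given the transcript. We do this by following the derivatives of the protocol's state with respect to the oracles.

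The sum of the squared first derivatives is at most $N$ on average. For $\kappa\le\sqrt D$ this is linear in $q$, whereas a pointwise hybrid argument gives the quadratic bound $\kappa^2D$. A weighted form of this estimate handles SMP. For interactive protocols we also follow a mixed second derivative. It grows slowly because the parties hold a product state on every branch of the transcript.

The classical version of correlation testing was studied by Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. We use their idea of shifting the correlation by common randomness. Our Lemma~\ref{lem:info} is a local, Fisher-information form of their inequality $D(P_\eta\|P_0)\le\eta^2I(\text{transcript};g,h)$. We prove it directly, by a second-moment argument in the spirit of work on Gap-Hamming~\cite{CR,Vidick}. The bounds on derivatives are related to the hybrid argument~\cite{BBBV}, and $N$ plays the role of the database size of a compressed oracle~\cite{Zhandry}.

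\section{Discussion}

The theorem transfers to the squared Hilbert--Schmidt distance.

\begin{corollary}
Under the hypotheses of the main result, estimating $\|\rho-\sigma\|_2^2$ to additive error $\eps$ has the same three query complexities, up to constant factors.
\end{corollary}

Indeed, $\|\rho-\sigma\|_2^2=\Tr\rho^2+\Tr\sigma^2-2f$. Each purity can be estimated locally with $O(1/\eps)$ queries, by amplitude estimation on a SWAP test. So each problem reduces to the other at an additive cost of $O(1/\eps)$. This cost is absorbed, because both problems need $\Omega(1/\eps)$ queries on the pure states used in Section~\ref{sec:estimation}.

Purified access is a strong assumption for a noisy device, since it asks the experimenter to control the environment. The lower bounds cover any weaker access that the oracles can simulate. The upper bounds use inverses, and the SMP algorithm also uses shared randomness. We do not determine the complexity without these resources.

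\section{Inner product estimation with simultaneous messages}\label{sec:smp}

Our algorithms use two standard subroutines.

\begin{fact}[Amplitude estimation {\cite[Theorem 12]{BHMT}}]\label{fact:ae}
Let $0\preceq O\preceq I$ be known, let $p=\Tr(O\rho)$, and let $T\ge1$. With $O(T)$ queries one can estimate $p$ to error $O(\sqrt p/T+1/T^2)$ with probability at least $0.99$.
\end{fact}

\begin{fact}[Hamiltonian simulation, scalar case~\cite{LC,GSLW}]\label{fact:sim}
For $t>0$ and $0<\zeta<1/2$ there is a circuit $W$ that makes $O(t+\log(1/\zeta))$ controlled calls to a unitary $B$ and its inverse, with the following property. Whenever $b=\bra0B\ket0$ is real, $|\bra0W\ket0-e^{itb}|\le\zeta$.
\end{fact}

Let $\mathbb H$ be the real Euclidean space of Hermitian $d\times d$ matrices, which has dimension $d^2$. A standard Gaussian $Z\in\mathbb H$ satisfies $\E\|Z\|=O(\sqrt d)$; see~\cite{Vershynin}. Its direction is independent of its length, so a uniformly random unit vector of $\mathbb H$ has expected operator norm $O(d^{-1/2})$.

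\subsection{Reading out a random projection}

\begin{lemma}\label{lem:readout}
Let $1\le\ell\le d^2$ and $T\ge1$, and put $\nu=\sqrt{\ell/d}/T$. Let $V$ be a uniformly random $\ell$-dimensional subspace of $\mathbb H$, with orthogonal projector $\Pi$. Given $V$, Alice can use $O(T)$ queries to produce $\hat\rho\in V$ such that $(V,\hat\rho)$ is within total variation distance $0.01$ of $(V,\Pi\rho+\nu Z)$. Here $Z$ is a standard Gaussian in $V$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian density on $V$. Consider the wave function
\begin{equation}\label{eq:packet}
\xi\longmapsto\sqrt{\gamma(\xi)}\,e^{i\Tr(\xi\rho)/(2\nu)},\qquad \xi\in V.
\end{equation}
Measuring it in the Fourier basis gives a Gaussian vector with mean $\Pi\rho/(2\nu)$ and covariance $I/4$. Multiplying the outcome by $2\nu$ gives the desired law. So it suffices to prepare~\eqref{eq:packet} approximately.

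Let $\zeta=10^{-5}$. Draw $V$ at random and then $\xi\sim\gamma$. The direction of $\xi$ is uniform in $\mathbb H$ and independent of its length, so $\E\|\xi\|=O(\sqrt{\ell/d})$. By Markov's inequality there is $L=O(\sqrt{\ell/d})$ with $\Pr[\|\xi\|>L]\le\zeta$.

For $\|\xi\|\le L$, let $O_\xi$ be a unitary on $\C^d$ and one ancilla qubit whose top-left block is $\xi/L$. For other $\xi$, let $O_\xi=I$. In the first case, $B_\xi=U_A^\dagger O_\xi U_A$ satisfies $\bra0B_\xi\ket0=\Tr(\xi\rho)/L$.

Alice prepares $\sqrt\gamma$ and applies Fact~\ref{fact:sim} to $B_\xi$, coherently in $\xi$, with $t=L/(2\nu)=O(T)$. Only the gates $O_\xi$ depend on $\xi$, so this takes $O(T)$ queries. When $\|\xi\|\le L$, the work register ends within squared distance $2\zeta$ of $e^{i\Tr(\xi\rho)/(2\nu)}\ket0$. Otherwise the squared distance is at most $4$. The squared distance of the whole state from the ideal one is thus at most $6\zeta$, on average over $V$. The total variation distance is at most $\sqrt{6\zeta}<0.01$.
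\end{proof}

\subsection{Analysis of the estimator}

\begin{lemma}\label{lem:sketch}
Suppose Alice knows $\rho_0\in\mathbb H$, Bob knows $\sigma_0\in\mathbb H$, and both know a bound $\Delta$ on $\|\rho-\rho_0\|_2$ and $\|\sigma-\sigma_0\|_2$. For every $T\ge1$, an SMP protocol with $O(T)$ queries estimates $\ip{\rho-\rho_0}{\sigma-\sigma_0}$ to error $O(\sqrt d\,\Delta/T)$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Put $a=\rho-\rho_0$ and $b=\sigma-\sigma_0$. If $\Delta^2T^2<d$, the answer $0$ has error at most $\Delta^2\le\sqrt d\Delta/T$.

Otherwise let $\ell=\min\{d^2,\lceil\Delta^2T^2/d\rceil\}$. The parties apply Lemma~\ref{lem:readout} with a shared $V$, and send $\hat\rho-\Pi\rho_0$ and $\hat\sigma-\Pi\sigma_0$. The referee outputs $d^2/\ell$ times the inner product of the messages. Up to total variation distance $0.02$, the output is
\[
\frac{d^2}{\ell}\ip{\Pi a+\nu Z}{\Pi b+\nu Z'},
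\]
where $Z,Z'$ are independent standard Gaussians in $V$. This has mean $\ip ab$.

For a unit vector $c\in\mathbb H$ and $\ell<d^2$, the variable $\|\Pi c\|_2^2$ has the law $\mathrm{Beta}(\ell/2,(d^2-\ell)/2)$. Its variance is at most $2\ell/d^4$. By polarization, $(d^2/\ell)\ip a{\Pi b}$ has variance at most $2\Delta^4/\ell\le2d\Delta^2/T^2$. For $\ell=d^2$ this variance is zero.

The Gaussian terms add a variance of at most
\[
\frac{d^4}{\ell^2}\left(2\nu^2\frac{\ell}{d^2}\Delta^2+\ell\nu^4\right)
=\frac{2d\Delta^2}{T^2}+\frac{d^2\ell}{T^4}\le\frac{4d\Delta^2}{T^2},
\]
since $\ell\le2\Delta^2T^2/d$. Chebyshev's inequality completes the proof.
\end{proof}

Taking $\rho_0=\sigma_0=0$ and $\Delta=1$ proves part 1 of Theorem~\ref{thm:upper}.

\section{Lower bounds against coherent queries}\label{sec:lower}

Sections~\ref{sec:shift}--\ref{sec:interactive} prove Theorem~\ref{thm:test}. Section~\ref{sec:estimation} deduces the lower bounds for estimation.

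\subsection{Reduction to independent oracles}\label{sec:shift}

It suffices to prove Theorem~\ref{thm:test} for each value of the shared randomness, so fix one. Each party defers its private measurements and keeps all its ancillas. After the transcript $x$, the unnormalized joint state is then a product $\alpha_x(g)\otimes\beta_x(h)$. Put $a_x=\|\alpha_x\|^2$ and $b_x=\|\beta_x\|^2$. The transcript $x$ has probability $a_x(g)b_x(h)$, and
\begin{equation}\label{eq:sum}
\sum_xa_x(g)b_x(h)=1\qquad\text{for all }g,h.
\end{equation}
By Duhamel's formula, $e^{\lambda X(g)}$ has bounded derivatives of every order. So do $\alpha_x$ and $\beta_x$. This justifies the differentiations and integrations by parts below.

A pair with correlation $s\in[0,1/2]$ can be written as
\[
g=\sqrt s\,w+\sqrt{1-s}\,u,\qquad h=\sqrt s\,w+\sqrt{1-s}\,v,
\]
with $u,v,w$ independent standard Gaussians. For fixed $s$ and $w$, the transcript $x$ has probability $\pi_x=\E_ua_x\cdot\E_vb_x$. We omit transcripts with $\pi_x=0$, since for them $a_x$ or $b_x$ vanishes identically. Given $x$, the vectors $u$ and $v$ are still independent. Write their conditional means as
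\[
m_x=\E[u\mid x],\qquad m'_x=\E[v\mid x].
\]

\begin{lemma}\label{lem:shift}
For $0\le\eta\le1/2$, we have $\TV(P_\eta,P_0)\le\eta\,\sup_{s,w}\sum_x\pi_x|\ip{m_x}{m'_x}|$.
\end{lemma}

\begin{proof}
The Gaussian interpolation formula~\cite{Price} gives
\[
\frac{d}{ds}P_s(x)=\E\ip{\nabla a_x(g)}{\nabla b_x(h)}=\frac1{1-s}\,\E_w\ip{\E_u\nabla_ua_x}{\E_v\nabla_vb_x}.
\]
Gaussian integration by parts gives $\E_u\nabla_ua_x=\E_u[ua_x]=m_x\E_ua_x$, and likewise for Bob. So the derivative equals $(1-s)^{-1}\E_w[\pi_x\ip{m_x}{m'_x}]$. Now integrate over $s\in[0,\eta]$, take absolute values, sum over $x$ and divide by two.
\end{proof}

Until the end of Section~\ref{sec:interactive}, $s$ and $w$ are fixed, and expectations are over $u$, $v$ and the transcript. We must bound $\E|\ip{m_x}{m'_x}|$.

Regard each party's Hilbert space as a real Hilbert space, using the real part of its inner product. Take the tensor product of the two spaces over $\R$, and set
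\[
\Psi(u,v)=\bigoplus_x\Psi_x,\qquad\Psi_x=\alpha_x\otimes\beta_x .
\]
We define this vector at every stage of the protocol, with $x$ ranging over the transcripts so far. It is a unit vector by~\eqref{eq:sum}. Local operations and messages act on $\Psi$ by real linear isometries that do not depend on $u$ or $v$.

Pad every branch to exactly $q$ queries, and run each query continuously for one unit of time. During a query,
\begin{equation}\label{eq:evolve}
\dot\Psi=G\Psi,\qquad G=G_0+\mu A(u)+\mu'B(v).
\end{equation}
Here $\mu=\lambda\sqrt{1-s}$ and $\mu'=\lambda'\sqrt{1-s}$, so $q\mu\le\kappa$. The antisymmetric operator $G_0$ contains the terms in $w$ and is independent of $u,v$. On each branch, $A(c)=X(c)\otimes S$ acts on Alice's space. The symmetric control operator $S$ has eigenvalues in $\{1,-1,0\}$, for a forward query, an inverse query or no query. The operator $B(c)$ has the same form on Bob's space. In particular, $G$ is antisymmetric.

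\subsection{Growth of the first derivatives}

For $c\in\R^D$, write $\partial_c=\sum_ic_i\,\partial/\partial u_i$. Given a real symmetric matrix $0\preceq F\preceq I$, choose vectors $c^1,\dots,c^D$ with $F=\sum_ic^i(c^i)^T$. Define
\[
N_F=\sum_i\E\|\partial_{c^i}\Psi\|^2 .
\]

\begin{lemma}\label{lem:growth}
At every stage of the protocol, $N_F\le4\kappa\|F\|_2+16\kappa^2$. In particular, $N_I\le N$.
\end{lemma}

\begin{proof}
Initially $N_F=0$, and it changes only during queries. Differentiate~\eqref{eq:evolve} and use the antisymmetry of $G$ to get
\[
\dot N_F=2\mu\sum_i\E\ip{\partial_{c^i}\Psi}{A(c^i)\Psi}.
\]
For a real vector $y$ in Alice's query register, let $\Psi[y]=(y^T\otimes I)\Psi$. Then $\|\Psi[y]\|\le|y|$, and
\[
\ip{\partial_c\Psi}{A(c)\Psi}=\ip{\partial_c\Psi[c]}{S\Psi[e_0]}-\ip{\partial_c\Psi[e_0]}{S\Psi[c]}.
\]
In the first term, Gaussian integration by parts moves the derivative to the other factor:
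\[
\E\ip{\partial_c\Psi[c]}{S\Psi[e_0]}=\E\big[\ip cu\ip{\Psi[c]}{S\Psi[e_0]}\big]-\E\ip{\partial_c\Psi[e_0]}{S\Psi[c]}.
\]
Since $\sum_i\ip{c^i}uc^i=Fu$, we obtain
\[
\dot N_F=2\mu\,\E\ip{\Psi[Fu]}{S\Psi[e_0]}-4\mu\sum_i\E\ip{\partial_{c^i}\Psi[e_0]}{S\Psi[c^i]}.
\]
The first expectation is at most $\E|Fu|\le\|F\|_2$. For the second, note that $\sum_i\|\Psi[c^i]\|^2=\ip\Psi{(F\otimes I)\Psi}\le1$. By Cauchy--Schwarz,
\[
\dot N_F\le2\mu\|F\|_2+4\mu\sqrt{N_F}.
\]
Let $M$ be the maximum of $N_F$ over the protocol. Integrating over a time of at most $q$ gives
\[
M\le2\kappa\|F\|_2+4\kappa\sqrt M\le2\kappa\|F\|_2+8\kappa^2+M/2,
\]
which is the claim.
\end{proof}

When $\lambda'=\lambda$, the same bound holds for derivatives in $v$.

The derivatives control the posterior means. At the end of the protocol, integration by parts gives
\begin{equation}\label{eq:mean}
\pi_x\ip c{m_x}=\E\,\partial_c\|\Psi_x\|^2=2\,\E\ip{\Psi_x}{\partial_c\Psi_x}.
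\end{equation}
As $\E\|\Psi_x\|^2=\pi_x$, Cauchy--Schwarz yields $\pi_x\ip c{m_x}^2\le4\E\|\partial_c\Psi_x\|^2$. Summing over $x$ and $c=c^1,\dots,c^D$, we get
\begin{equation}\label{eq:posterior}
\E\,m_x^TFm_x\le4N_F .
\end{equation}

\subsection{Simultaneous and one-way protocols}

\begin{lemma}\label{lem:smp}
For an SMP protocol with $\lambda'=\lambda$, we have $\E|\ip{m_x}{m'_x}|\le20\kappa$.
\end{lemma}

\begin{proof}
Let $F=\E\,m_xm_x^T$ and $F'=\E\,m'_x(m'_x)^T$. Conditional expectation reduces second moments, so $F\preceq\E\,uu^T=I$. We may therefore use $F$ itself as the weight in~\eqref{eq:posterior} and Lemma~\ref{lem:growth}:
\[
\|F\|_2^2=\E\,m_x^TFm_x\le16\kappa\|F\|_2+64\kappa^2 .
\]
Hence $\|F\|_2\le20\kappa$, and likewise $\|F'\|_2\le20\kappa$.

In an SMP protocol, $m_x$ depends only on Alice's message and $m'_x$ only on Bob's. The two messages are independent. So $\E\ip{m_x}{m'_x}^2=\Tr(FF')\le400\kappa^2$.
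\end{proof}

\begin{lemma}\label{lem:oneway}
For a one-way protocol from Alice to Bob and any $\lambda'$, we have $\E|\ip{m_x}{m'_x}|\le2\sqrt N$.
\end{lemma}

\begin{proof}
The vector $m_x$ depends only on Alice's message, which is independent of $v$. By Jensen's inequality and~\eqref{eq:posterior},
\[
\E\ip{m_x}{m'_x}^2\le\E\ip{m_x}v^2=\E|m_x|^2\le4N.\qedhere
\]
\end{proof}

\subsection{Arbitrary interactive protocols}\label{sec:interactive}

With interaction the two posterior means can be correlated. We prove two bounds. The first is the stronger one when $\kappa$ is small.

\begin{lemma}\label{lem:mixed}
For any protocol with $\lambda'=\lambda$, we have $\E|\ip{m_x}{m'_x}|\le8\kappa\sqrt N$.
\end{lemma}

\begin{proof}
Let $K=\sum_i\partial_{u_i}\partial_{v_i}$, so that $K\Psi_x=\sum_i\partial_{u_i}\alpha_x\otimes\partial_{v_i}\beta_x$. Since $u$ and $v$ are independent and the inner products are real,
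\[
\pi_x\ip{m_x}{m'_x}=4\sum_i\E_u\ip{\alpha_x}{\partial_{u_i}\alpha_x}\;\E_v\ip{\beta_x}{\partial_{v_i}\beta_x}=4\,\E\ip{\Psi_x}{K\Psi_x}.
\]
By Cauchy--Schwarz, $\E|\ip{m_x}{m'_x}|\le4(\E\|K\Psi\|^2)^{1/2}$.

Initially $K\Psi=0$, and its norm changes only during queries. By~\eqref{eq:evolve},
\begin{equation}\label{eq:K}
\frac d{dt}K\Psi=GK\Psi+\mu\sum_iB(e_i)\,\partial_{u_i}\Psi+\mu\sum_iA(e_i)\,\partial_{v_i}\Psi .
\end{equation}
Consider the first sum on a branch $x$. Let $\Gamma$ be the Gram matrix of the vectors $\partial_{u_i}\alpha_x$, and let $\Gamma'$ be that of the vectors $B(e_i)\beta_x$. For every $c$ we have $c^T\Gamma'c=\|B(c)\beta_x\|^2\le|c|^2\|\beta_x\|^2$. Therefore
\[
\Big\|\sum_i\partial_{u_i}\alpha_x\otimes B(e_i)\beta_x\Big\|^2=\Tr(\Gamma\Gamma')\le\|\beta_x\|^2\Tr\Gamma=\sum_i\|\partial_{u_i}\Psi_x\|^2 .
\]
This step relies on the state being a product on each branch.

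Summing over $x$ and applying Lemma~\ref{lem:growth} shows that the first sum in~\eqref{eq:K} has mean square norm at most $N$. The second sum satisfies the same bound. The term $GK\Psi$ preserves norms. By Minkowski's inequality, $(\E\|K\Psi\|^2)^{1/2}\le2q\mu\sqrt N\le2\kappa\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:info}
For any protocol with $\lambda'=\lambda$, we have $\E\ip{m_x}{m'_x}^2\le8N$.
\end{lemma}

\begin{proof}
Let $C_x$ and $C'_x$ be the covariance matrices of $u$ and $v$ given $x$. Conditional independence gives
\begin{equation}\label{eq:second}
D=\E\ip uv^2=\E\Tr\big[(C_x+m_xm_x^T)(C'_x+m'_x(m'_x)^T)\big]\ge\E\ip{m_x}{m'_x}^2+\E\Tr(C_xC'_x).
\end{equation}
It remains to bound the last term from below.

Given $x$, the density of $u$ is proportional to $e^{-|u|^2/2}a_x$. Its score is $\omega=-u+\nabla_ua_x/a_x$. The zeros of $a_x$ cause no difficulty, because
\begin{equation}\label{eq:fisher}
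|\nabla_ua_x|^2\le4a_x\sum_i\|\partial_{u_i}\alpha_x\|^2 .
\end{equation}
Put $J_x=\E[\omega\omega^T\mid x]$. Integration by parts gives $\E[(u-m_x)\omega^T\mid x]=-I$, so
\[
\begin{pmatrix}C_x&-I\\-I&J_x\end{pmatrix}\succeq0 .
\]
Thus $J_x$ is invertible and $C_x\succeq J_x^{-1}$. Define $J'_x$ in the same way for $v$. Applying $t\ge1+\ln t$ to eigenvalues, twice, gives
\[
\Tr(C_xC'_x)\ge D+\ln\det(C_xC'_x)\ge D-\ln\det J_x-\ln\det J'_x\ge3D-\Tr J_x-\Tr J'_x .
\]
Next,
\[
\E\Tr J_x=D-2\,\E\sum_xb_x\ip u{\nabla_ua_x}+\E\sum_xb_x\frac{|\nabla_ua_x|^2}{a_x},
\]
with the quotient read as zero where $a_x=0$. The middle term vanishes by~\eqref{eq:sum}. The last term is at most $4N$ by~\eqref{eq:fisher} and Lemma~\ref{lem:growth}. The same holds for $J'_x$. So $\E\Tr(C_xC'_x)\ge D-8N$, and~\eqref{eq:second} gives the claim.
\end{proof}

Lemma~\ref{lem:shift} and Lemmas~\ref{lem:smp}--\ref{lem:info} together prove Theorem~\ref{thm:test}.

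\subsection{From testing to estimation}\label{sec:estimation}

We embed the rotations into purifications of states of rank at most $k$. Running the estimator a second time, with Bob's rotation reversed, cancels all terms of the overlap except the one that is linear in $\ip gh$.

\begin{lemma}\label{lem:reduction}
Let $1\le k\le\min\{r,d/2\}$ be an integer and let $D=k(d-k)$. Suppose that
\begin{equation}\label{eq:admissible}
0<\delta,\delta'\le\frac14,\qquad\frac{100}{\sqrt D}\le\eta\le\frac12,\qquad\delta\delta'\eta\ge4k\eps .
\end{equation}
Then $Q^{\to}=\Omega(\delta^{-1}\eta^{-2})$. If also $\delta'=\delta$, then
\[
Q^{\parallel}=\Omega\big(\delta^{-1}\sqrt D/\eta\big),\qquad
Q^{\leftrightarrow}=\Omega\big(\delta^{-1}(\eta^{-2}+D^{1/3}\eta^{-2/3})\big).
\]
\end{lemma}

\begin{proof}
Identify $\C^d\otimes\C^k\subseteq\C^d\otimes\C^d$ with the space of $d\times k$ matrices, so that $M$ purifies $MM^\dagger$. Let $e_0$ have top $k\times k$ block $I/\sqrt k$ and zeros below. Let $e_1,\dots,e_D$ be the matrix units of the lower block. Fix a unitary $U_0$ with $U_0\ket0=e_0$, and put $\lambda=\delta/\sqrt D$ and $\lambda'=\delta'/\sqrt D$.

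From the oracles of Definition~\ref{def:test}, Alice can implement $e^{\lambda X(g)}U_0$, and Bob can implement both $e^{\pm\lambda'X(h)}U_0$. With $\theta=\lambda|g|$ and $\theta'=\lambda'|h|$, these prepare
\[
M=\cos\theta\,e_0+\sin\theta\,\frac g{|g|},\qquad M_\pm=\cos\theta'\,e_0\pm\sin\theta'\,\frac h{|h|}.
\]
The reduced states have rank at most $k$. Viewing $g$ and $h$ as matrices, the two overlaps are
\[
f_\pm=\|M^TM_\pm\|_2^2=\Big\|\frac{\cos\theta\cos\theta'}kI\pm\sin\theta\sin\theta'\,\frac{g^Th}{|g||h|}\Big\|_2^2 .
\]
Their difference is
\[
f_+-f_-=\frac{\sin2\theta}{2\theta}\cdot\frac{\sin2\theta'}{2\theta'}\cdot\frac{4\delta\delta'}k\cdot\frac{\ip gh}D .
\]

Suppose the correlation is either $0$ or $\eta$. The variance of $\ip gh/D$ is at most $2/D$, and~\eqref{eq:admissible} implies $D\ge40000$. By Chebyshev's inequality, with probability at least $0.99$, the quantity $\ip gh/D$ is within $\eta/5$ of its mean and $|g|,|h|\le2\sqrt D$. On this event $2\theta,2\theta'\le1$, so the product of the first two factors lies in $[0.7,1]$. Put $\Lambda=\delta\delta'\eta/k$. Then $f_+-f_-\le0.8\Lambda$ if the correlation is $0$, and $f_+-f_-\ge2.2\Lambda$ if it is $\eta$.

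Take an estimation protocol with $q$ queries. Boost its success probability to $0.99$ by parallel repetition and a median, and run it for both signs. This stays in the same communication model and uses $O(q)$ queries. With probability at least $0.98$, it estimates $f_+-f_-$ to error $2\eps\le\Lambda/2$. Comparing the result with $1.5\Lambda$ shows that $\TV(P_\eta,P_0)\ge1/2$ for this protocol.

Let $\tau=q\delta$. In Theorem~\ref{thm:test} we have $\kappa=O(\tau/\sqrt D)$ and $N=O(\tau+\tau^2/D)$. Recall that $\eta\ge D^{-1/2}$.
\begin{itemize}
\item For SMP protocols, $\eta\kappa=\Omega(1)$. This gives $\tau=\Omega(\sqrt D/\eta)$.
\item For one-way and interactive protocols, $\eta^2N=\Omega(1)$. This gives $\tau=\Omega(\min\{\eta^{-2},\sqrt D/\eta\})=\Omega(\eta^{-2})$.
\item For interactive protocols, also $\eta^2\kappa^2N=\Omega(1)$. This gives $\tau=\Omega(\min\{D^{1/3}\eta^{-2/3},\sqrt{D/\eta}\})=\Omega(D^{1/3}\eta^{-2/3})$.\qedhere
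\end{itemize}
\end{proof}

\begin{theorem}\label{thm:lower}
The three lower bounds of the main result hold for all $d\ge2$, $1\le r\le d$ and $0<\eps\le1/128$.
\end{theorem}

\begin{proof}
Every model needs $\Omega(1/\eps)$ queries. To see this, let $\sigma=\ket0\bra0$, and let Alice's oracle rotate $\ket0$ towards $\ket1$ by $\pi/4\pm2\eps$. The two overlaps differ by $\sin4\eps>2\eps$. The two oracles differ by at most $4\eps$ in norm, so after $q$ queries the purified final states differ by at most $4q\eps$.

If $d\le40000$, all three claimed expressions are $O(1/\eps)$ and we are done. Assume $d>40000$. For $1\le k\le d/2$, put $\eta_k=100/\sqrt{k(d-k)}\le1/2$.

\medskip\noindent\emph{Case 1: $64\eps\ge\eta_1$.}
Apply Lemma~\ref{lem:reduction} with $k=1$, $\delta=\delta'=1/4$ and $\eta=64\eps$. It gives
\[
Q^{\parallel}=\Omega(\sqrt d/\eps),\qquad Q^{\to}\ge Q^{\leftrightarrow}=\Omega(d^{1/3}\eps^{-2/3}+\eps^{-2}).
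\]
These imply all three claims.

\medskip\noindent\emph{Case 2: $64\eps<\eta_1$.}
First take $k=1$, $\eta=\eta_1$, $\delta'=1/4$ and $\delta=16\eps/\eta_1$. This gives $Q^{\parallel}\ge Q^{\to}=\Omega(\sqrt d/\eps)$, which implies the first two claims.

For the third, let $k$ be the largest integer in $[1,\min\{r,d/2\}]$ with $64k\eps\le\eta_k$. By maximality, either $k+1>r/2$ or $(k+1)^{3/2}>1/(\eps\sqrt d)$. Hence $k=\Omega(\min\{r,(d\eps^2)^{-1/3}\})$. Take $\eta=\eta_k$ and $\delta=\delta'=\sqrt{4k\eps/\eta_k}\le1/4$. Since $\eta_k=\Theta((dk)^{-1/2})$, Lemma~\ref{lem:reduction} gives
\[
Q^{\leftrightarrow}=\Omega\left(\frac{d^{3/4}k^{1/4}}{\eps^{1/2}}\right)
=\Omega\left(\min\left\{\frac{d^{3/4}r^{1/4}}{\eps^{1/2}},\ \frac{d^{2/3}}{\eps^{2/3}}\right\}\right).
\]
As $k\ge1$, we also have $Q^{\leftrightarrow}=\Omega(d^{3/4}\eps^{-1/2})$. Together with $Q^{\leftrightarrow}=\Omega(1/\eps)$, this covers the remaining term, because
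\[
d^{1/3}\eps^{-2/3}\le(d^{3/4}\eps^{-1/2})^{2/3}(\eps^{-1})^{1/3}.\qedhere
\]
\end{proof}

\section{Inner product estimation with one or two messages}

\subsection{One message}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
If $\eps<d^{-1/2}$, then $\sqrt d/\eps\le\eps^{-2}$ and part 1 suffices. So assume $\eps\ge d^{-1/2}$. Let $n=\lceil C(d^{1/3}\eps^{-2/3}+\eps^{-2})\rceil$ for a large constant $C$. Then $n=O(d)$.

Alice prepares $n$ copies of $\rho$ and measures each with the uniform POVM $\{d\ket\phi\bra\phi\,\mathrm d\phi\}$. She sends Bob the matrix $\Sigma=\sum_j\ket{\phi_j}\bra{\phi_j}$ formed from the outcomes.

The $t$-th moment of a Haar-random state is the sum of the $t!$ permutation operators divided by $d(d+1)\cdots(d+t-1)$. So for one outcome $\phi$, any density matrix $\chi$ and any integer $t\ge1$,
\begin{equation}\label{eq:moments}
\E\ket\phi\bra\phi=\frac{I+\rho}{d+1},\qquad\E\bra\phi\chi\ket\phi^t\le\frac{(t+1)!}{d^t}.
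\end{equation}
It follows that
\[
\tilde f=\frac{d+1}n\Tr(\Sigma\sigma)-1
\]
has mean $f$ and variance $O(1/n)$. With probability at least $0.99$ we have $|\tilde f-f|\le\eps/2$, and then also $\Tr(\Sigma\sigma)=O(n/d)$.

We next bound $\|\Sigma\|$. For a unit vector $y$, summing~\eqref{eq:moments} gives $\E\exp(d|\langle y|\phi\rangle|^2/2)\le4$. Hence $\Pr[\bra y\Sigma\ket y>L]\le4^ne^{-dL/2}$. The unit sphere of $\C^d$ has a $1/4$-net with at most $9^{2d}$ points, and $\|\Sigma\|$ is at most twice the maximum of $\bra y\Sigma\ket y$ on the net. Since $n=O(d)$, a union bound gives $\|\Sigma\|=O(1)$ with probability at least $0.99$.

Bob applies Fact~\ref{fact:ae} to $\Sigma/\|\Sigma\|$. With $O(T)$ queries he obtains $\tilde f$ to error
\[
O\left(\frac{\sqrt{d/n}}T+\frac d{nT^2}\right).
\]
This is at most $\eps/2$ for some $T=O(\sqrt{d/n}/\eps)=O(d^{1/3}\eps^{-2/3})$.
\end{proof}

\subsection{Two messages}

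\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
Let $T\ge1$. Alice applies Lemma~\ref{lem:readout} with $\ell=d^2$. With probability at least $0.98$, the result satisfies $\|\hat\rho-\rho\|\le L$, where $L=O(d/T)$. She picks a density matrix $\rho_0$ of rank at most $r$ that is closest to $\hat\rho$ in operator norm. As $\rho$ is a candidate, $\|\rho-\rho_0\|\le2L$. The matrix $\rho-\rho_0$ has trace norm at most $2$ and rank at most $2r$. Therefore
\[
\|\rho-\rho_0\|_2^2\le\Delta^2:=\min\{4L,\ 8rL^2\}.
\]
Bob obtains $\sigma_0$ in the same way. The protocol continues as follows.
\begin{enumerate}
\item Alice sends $\rho_0$.
\item Bob estimates $\Tr(\rho_0\sigma)$ to error $\eps/3$ by Fact~\ref{fact:ae}. He sends this estimate, the matrix $\sigma_0$, and his message from Lemma~\ref{lem:sketch}.
\item Alice estimates $\Tr(\rho\sigma_0)$ to error $\eps/3$. She computes her own message from Lemma~\ref{lem:sketch}, plays the referee, and outputs the resulting estimate of~\eqref{eq:correction}.
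\end{enumerate}
This takes $O(T+1/\eps)$ queries. All the steps succeed together with probability at least $1-0.04-0.02-0.1>2/3$. The error in the last term of~\eqref{eq:correction} is
\[
O\left(\frac{\sqrt d\,\Delta}T\right)=O\left(\min\left\{\frac d{T^{3/2}},\ \frac{d^{3/2}r^{1/2}}{T^2}\right\}\right).
\]
This is at most $\eps/3$ for some $T=O(\min\{(d/\eps)^{2/3},d^{3/4}r^{1/4}\eps^{-1/2}\})$.
\end{proof}

In each model, the parties run the cheapest algorithm of Theorem~\ref{thm:upper} that the model permits. The resulting costs match Theorem~\ref{thm:lower}, which proves the main result.

\end{document}
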